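\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{On the losses that create no spurious local minima\\ in rank-one tensor decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call an even function $\phi$ a \textit{global loss} of order $d$ if fitting a symmetric rank-one tensor of order $d$, with $\phi$ applied to each residual, never produces a spurious local minimum. The powers $|t|^p$ with $p\geqslant 1$ are the basic examples, and we ask what the others are. In every even order $d\geqslant 4$, there are no others among piecewise smooth losses, convex or not. In odd order $d\geqslant3$, all sums of powers are global, and every global loss is within a factor depending only on $d$ of such a sum. For matrices, every convex global loss is within a bounded factor of a single power. In each order $d\geqslant3$, the absolute value is, up to scaling, the only piecewise smooth Lipschitz loss that is global. The Huber loss creates spurious local minima in every order $d\geqslant 2$, even with complete and noiseless data.
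\end{abstract}

\section{Introduction}

Low-rank models are usually fitted by local search, and much effort has gone into finding out when this is safe. The simplest instance is the recovery of a vector $y\in\R^n$ from all the entries of the tensor $y^{\otimes d}$, where $d\geqslant2$. Writing $x_I:=x_{i_1}\cdots x_{i_d}$ for $I=(i_1,\dots,i_d)$, one solves
\begin{equation}\label{eq:f}
\inf_{x\in\R^n}~ f(x):=\sum_{I\in\{1,\dots,n\}^d}\phi(y_I-x_I).
\end{equation}
Here $\phi$ is a \textit{loss}, by which we mean an even continuous function with $\phi(0)=0$ and $\phi(t)>0$ for $t\neq0$.

To guard against outliers, one wants $\phi$ to have bounded slope. Josz, Ouyang, Zhang, Lavaei and Sojoudi \cite{josz2018} studied $\phi(t)=|t|$. They showed that the losses $|t|^p$ with $p>1$ create no spurious local minima, and they let $p\to1$ to exclude spurious strict local minima for the absolute value. This is not how the absolute value is usually smoothed. The common choices are $\log\cosh t$, the pseudo-Huber loss $\sqrt{1+t^2}-1$ (used for tensors in \cite{shen2023}), and the Huber loss \cite{huber1964}, which equals $t^2/2$ for $|t|\leqslant1$ and $|t|-1/2$ otherwise. Would they have served equally well?

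A small example shows that the choice matters. Take the Huber loss, $d=3$, and $y=(a,1/a)$ with $a>1$. By convexity $f\geqslant f(0)-K$, where, for $x=(u,av)$,
\[
K(x):=\sum_I\phi'(y_I)x_I=(u+v)\big(u^2+(3a-1)uv+v^2\big).
\]
This cubic has three distinct real linear factors, so $\{K>0\}$ consists of three open sectors. We have $f\geqslant f(0)$ on their boundaries, and $f(\epsilon x)<f(0)$ for $K(x)>0$ and small $\epsilon>0$. Since $f$ is coercive, each sector contains a local minimum. Only one of them contains $y$.

Our aim is to find the losses for which this never happens. Call $\phi$ \textit{global of order $d$} if \eqref{eq:f} has no spurious local minimum for any $n$ and $y$. Call it \textit{weakly global} if it has no spurious strict local minimum in the sense of sets (Definition \ref{def:global}). A \textit{power} is a loss $c|t|^p$ with $c>0$ and $p\geqslant1$. A \textit{sum of powers} is a finite or everywhere convergent countable sum of such losses. A loss is \textit{piecewise smooth} if every compact interval of $(0,\infty)$ is a finite union of closed intervals on each of which it is $C^\infty$.

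\begin{proposition}[Even order]\label{prop:even}
Let $d\geqslant4$ be even. For a piecewise smooth loss $\phi$, the following are equivalent: $\phi$ is global of order $d$; $\phi$ is weakly global of order $d$; $\phi$ is a power.
\end{proposition}

\begin{proposition}[Odd order]\label{prop:odd}
Let $d\geqslant3$ be odd. Every sum of powers is global of order $d$. Conversely, let $\phi$ be any weakly global loss of order $d$.
\begin{enumerate}
\item There is a sum of powers $\chi$ such that $\chi\leqslant\phi\leqslant C_d\,\chi$, where $C_d$ depends only on $d$. One cannot take $C_d=1$.
\item If $\phi(t)\leqslant C|t|^p$ on $\R$ for some $C,p>0$, then $\phi$ is a power with exponent $p$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Matrices]\label{prop:matrix}
If a convex loss $\phi$ is weakly global of order $2$, then $c|t|^p\leqslant\phi(t)\leqslant C|t|^p$ on $\R$ for some $c,C>0$ and $p\geqslant1$.
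\end{proposition}

It follows that, for each $d\geqslant3$, the only piecewise smooth Lipschitz losses that are global are the multiples of $|t|$. The three smoothings above fail in every order $d\geqslant2$. In even order $d\geqslant4$, the approximating family chosen in \cite{josz2018} is the only piecewise smooth one that works for all $y$. The role of parity is illustrated by $|t|+t^2$, which is global of order $d\geqslant2$ exactly when $d$ is odd.

Earlier results in this setting give sufficient conditions. Besides \cite{josz2018}, the absolute value is treated for $d=2$ in \cite{guan2024,joszlai2024}. General losses have been handled, for matrices, through restricted conditioning \cite{li2016,zhang2021}. The sharp rank-one bound \cite[Corollary 3]{zhang2021} implies that every $C^2$ loss with $\sup\phi''<3\inf\phi''$ is global of order $2$, so the bounded factor in Proposition \ref{prop:matrix} is needed. Our results show that no such criterion exists for tensors: a smooth non-quadratic loss of this kind fails in every order $d\geqslant3$, however well conditioned it is. The counterexamples of \cite{yalcin2021,zhang2022} rely on missing or unequally weighted entries, whereas in \eqref{eq:f} only $y$ can be chosen. We know of no earlier necessary condition on $\phi$.

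Section \ref{sec:notion} develops tests that a weakly global loss must pass. Section \ref{sec:application} derives the three propositions from them, and Section \ref{sec:conclusion} states what remains open. The longer proofs are collected in Section \ref{sec:appendix}.

\section{Notion of global loss}\label{sec:notion}

We use the terminology of \cite{josz2018}. A continuous function $f:\R^n\to\R$ is \textit{global} if each of its local minima is a global minimum. A nonempty compact set $X$ is a \textit{strict local minimum} if, for some $\epsilon>0$, we have $f(x)<f(z)$ whenever $x\in X$, $z\notin X$ and $\|x-z\|_2\leqslant\epsilon$. The function is \textit{weakly global} if $\min_Xf=\inf f$ for every such $X$. Global functions are weakly global, because a minimizer of $f$ on $X$ is a local minimum of $f$.

\begin{definition}\label{def:global}
A loss is global (respectively, weakly global) of order $d$ if the function $f$ in \eqref{eq:f} is global (respectively, weakly global) for all $n\geqslant1$ and $y\in\R^n$.
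\end{definition}

\begin{definition}
A closed set $V$ is a trap for a nonnegative continuous function if the minimizers of the function on $V$ form a nonempty compact subset of the interior of $V$, and the minimal value is positive.
\end{definition}

If $f$ in \eqref{eq:f} has a trap, then these minimizers form a strict local minimum. Since $f(y)=0$, the loss is not weakly global. All our counterexamples are of this form.

A convex loss is strictly increasing on $[0,\infty)$, and it makes $f$ coercive because of the diagonal terms. For such losses, repeating coordinates of $y$ lets us introduce weights of product form.

\begin{proposition}[Weights]\label{prop:weights}
Let $\phi$ be a convex loss, weakly global of order $d$. For all $y\in\R^n$ and $\omega\in(0,\infty)^n$, the function $F(x):=\sum_I\omega_I\,\phi(y_I-x_I)$ has no trap.
\end{proposition}

For tensors, convexity need not be assumed.

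\begin{proposition}[Convexity]\label{prop:convex}
A weakly global loss of order $d\geqslant3$ is convex.
\end{proposition}

Our main tool generalizes the cubic $K$ of the introduction. It requires no second derivative of $\phi$.

\begin{proposition}[Polynomial test]\label{prop:test}
Let $\phi$ be a convex loss and $L:=\sup\phi'\in(0,\infty]$. Let $s,h\in\R$ be such that $\phi$ is differentiable at $t_l:=e^{s+lh}$ for $l=0,\dots,d$, and let $w_*>0$. Set $k_l:=\phi'(t_l)$ and
\[
P(w):=\sum_{l=0}^d\binom dl(-w)^lk_l,\qquad E(w):=\frac{wP'(w)}{P(w)},\qquad M_l:=\binom dl w_*^l\big(L+(-1)^lk_l\big).
\]
Suppose that there are indices $i\neq j$ and numbers $0<a<M_i$ and $0<b<M_j$ such that
\[
P(w_*)=a+b,\qquad w_*P'(w_*)=ia+jb,\qquad E'(w_*)<0.
\]
Then $\phi$ is not weakly global of order $d$.
\end{proposition}

We will apply this test with $h$ small. The next one is informative when $h$ is large. Its mechanism is familiar from matrix completion \cite{yalcin2021,zhang2022}: if some coordinates interact weakly with the others, then changing their signs leads to a spurious solution. Here the loss itself makes the interaction weak.

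\begin{proposition}[Distant scales]\label{prop:scales}
Let $\phi$ be a convex loss, weakly global of even order $d\geqslant2$, and let $\Phi(s):=\log\phi(e^s)$. For all $s,h\in\R$, there is an odd $l\in\{1,\dots,d-1\}$ such that
\begin{equation}\label{eq:upper}
\Big(1-\frac ld\Big)\Phi(s)+\frac ld\,\Phi(s+dh)\leqslant\Phi(s+lh+\log2)+(d-1)\log2.
\end{equation}
If $d=2$, then in addition
\begin{equation}\label{eq:lower}
\Phi(s)\leqslant\tfrac12\Phi(s-h+\log2)+\tfrac12\Phi(s+h+\log2)+\log4.
\end{equation}
\end{proposition}

\section{Application to the classification of losses}\label{sec:application}

We start with sufficiency. A single power with $p>1$ is covered by the proof of \cite[Proposition 3.1]{josz2018}. For $p=1$, that paper acknowledges a gap in its argument, which is repaired for $d=2$ in \cite{joszlai2024}. We therefore give a proof that covers all the cases we need.

\begin{proposition}\label{prop:sufficient}
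Powers are global of every order $d\geqslant2$. Sums of powers are global of every odd order $d\geqslant3$.
\end{proposition}

\begin{proof}
We begin with remarks that hold for any convex loss differentiable on $(0,\infty)$. Let $x$ be a local minimum of $f$. After changing the signs of some pairs $(x_i,y_i)$, we have $y\geqslant0$. If $y_i=0$, then $x_i=0$, since otherwise shrinking $x_i$ decreases $f$. We discard these coordinates and assume that $y>0$. Then $x\neq0$, because $f(\epsilon y)<f(0)$ for $0<\epsilon<1$.

It suffices to show that $x>0$. Indeed, the path $\tau\mapsto(x_i^{1-\tau}y_i^\tau)_i$ then moves each $x_I$ monotonically to $y_I$, so it strictly decreases $f$ unless $f(x)=0$. (The good behavior of the positive orthant was observed, for the absolute value and $d=2$, in \cite{fattahi2018}.)

By Fermat's rule and the chain rule for a finite convex function composed with a smooth map \cite[Theorems 10.1 and 10.6]{rw}, there are $\xi_I\in\partial\phi(y_I-x_I)$ with $\sum_I\xi_I\nabla x_I=0$. Averaging over permutations makes $\xi$ symmetric. Then $\sum_J\xi_{iJ}x_J=0$ for every $i$, where $J$ ranges over $\{1,\dots,n\}^{d-1}$. Hence $\Theta_i:=\sum_J\phi'(y_{iJ})x_J$ satisfies
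\begin{equation}\label{eq:sign}
x_i\Theta_i=\sum_J\big(\phi'(y_{iJ})-\xi_{iJ}\big)x_{iJ},\qquad\text{and}\qquad\Theta_i=0~\text{ if }~x_i=0.
\end{equation}
Each term of this sum is nonnegative, since $\partial\phi$ is monotone. If $\phi$ is strictly convex and $x_i\neq0$, the diagonal term is positive. In the strictly convex case, $x_i$ and $\Theta_i$ thus have the same sign, zero included.

Now let $\phi(t)=\sum_\nu c_\nu|t|^{p_\nu}$. Then
\[
\Theta_i=\sum_\nu c_\nu p_\nu\,y_i^{p_\nu-1}\Big(\sum_jy_j^{p_\nu-1}x_j\Big)^{d-1}.
\]
If $d$ is odd, the $\Theta_i$ are all positive or all zero. The same holds for a single power in even order, after replacing $x$ by $-x$ if necessary. If they are positive, \eqref{eq:sign} gives $x>0$.

Suppose that they are zero. As $x\neq0$, the loss is not strictly convex, so $\phi(t)=c|t|$ and $\sum_jx_j=0$. All terms in \eqref{eq:sign} vanish, so $\xi_I=c$ whenever $x_I\neq0$. Hence $x_I\leqslant y_I$ for all $I$. As in \cite[Lemma 3.2]{josz2018}, we have $f(x)=c(\sum_jy_j)^d-c(\sum_jx_j)^d$ wherever these inequalities hold. Shrinking a negative coordinate of $x$ preserves them and makes $\sum_jx_j$ positive. This decreases $f$, a contradiction.
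\end{proof}

For the converse, let $d\geqslant3$, let $m\geqslant2$ be the largest even integer less than $d$, and write $k(s):=\phi'(e^s)$. The next lemma turns the absence of traps into linear inequalities on the loss.

\begin{lemma}\label{lemma:key}
Let $\phi$ be weakly global of order $d\geqslant3$, and piecewise smooth if $d$ is even. Then $\phi$ is convex, it is $C^1$ on $(0,\infty)$, and
\begin{equation}\label{eq:key}
\sum_{l=0}^m\binom ml(-w)^l\,k(s+lh)\geqslant0\qquad\text{for all }s,h\in\R\text{ and }w>0.
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:key}. Its idea is as follows. In odd order, the polynomial test forces $P$ to be monotone. In even order, it forbids negative local minima of the $m$th derivative of $e^{-\lambda s}k(s)$. A negative value of that derivative would then persist on a half-line, which is incompatible with $k>0$.

\begin{lemma}\label{lemma:consequences}
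Let $\phi$ satisfy the conclusions of Lemma \ref{lemma:key}.
\begin{enumerate}
\item There is a sum of powers $\chi$ such that $\chi\leqslant\phi\leqslant C_d\,\chi$.
\item If $\phi(t)\leqslant C|t|^p$ on $\R$, then $\phi$ is a power with exponent $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement is proved in Appendix \ref{app:sum}. For the second, $g(s):=e^{-(p-1)s}k(s)$ is bounded because $t\phi'(t)\leqslant\phi(2t)$. Fix $s$ and $h$. By \eqref{eq:key} with $w=e^{-(p-1)h}$, the sequence $(g(s+jh))_{j\in\mathbb Z}$ has nonnegative differences of order $m$. Its differences of order $m-2$ form a bounded convex sequence on $\mathbb Z$, so they are constant. The sequence is therefore a bounded polynomial in $j$, hence constant. As $s$ and $h$ are arbitrary, $g$ is constant. Thus $\phi(t)=c|t|^p$, and $p\geqslant1$ by convexity.
\end{proof}

\begin{lemma}\label{lemma:example}
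Let $d\geqslant3$ be odd and $0<\epsilon<5^{1-d}$. The loss defined by
\[
\phi'(t)=1+t+t^2-\epsilon t^3+t^4+t^5+t^6\qquad(t>0)
\]
is global of order $d$ and is not a sum of powers.
\end{lemma}

This is proved in Appendix \ref{app:example}. Proposition \ref{prop:odd} follows from Proposition \ref{prop:sufficient} and the three lemmas. The other two main results also use distant scales.

\begin{proof}[Proof of Proposition \ref{prop:even}]
By Proposition \ref{prop:sufficient}, we only need to show that a weakly global $\phi$ is a power. By Lemmas \ref{lemma:key} and \ref{lemma:consequences}, $\Phi$ is at bounded distance from the convex function $\log\chi(e^s)$. Subtract from the latter a supporting affine function at $0$, and call the result $\Psi$. Thus $\Psi$ is convex and $\Psi\geqslant0=\Psi(0)$.

Apply \eqref{eq:upper} with $s=-R$ and $h=2R/d$, where $R\geqslant2d\log2$. For some $1\leqslant l\leqslant d-1$ and a constant $C$ independent of $R$,
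\[
\Big(1-\frac ld\Big)\Psi(-R)+\frac ld\Psi(R)\leqslant\Psi(z)+C,\qquad z:=\Big(\frac{2l}d-1\Big)R+\log2.
\]
We have $-(1-\frac ld-\frac1{2d})R\leqslant z\leqslant(\frac ld-\frac1{2d})R$. Convexity between $0$ and $\pm R$ then gives
\[
\Psi(z)\leqslant\Big(1-\frac ld-\frac1{2d}\Big)\Psi(-R)+\Big(\frac ld-\frac1{2d}\Big)\Psi(R).
\]
Hence $\Psi(-R)+\Psi(R)\leqslant2dC$ for all large $R$, and so $\Psi=0$. Therefore $\chi$ is a single power, and the second part of Lemma \ref{lemma:consequences} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:matrix}]
For $d=2$, inequalities \eqref{eq:upper} and \eqref{eq:lower} give
\[
\Phi(s-\log2)-\log4\leqslant\tfrac12\Phi(s-h)+\tfrac12\Phi(s+h)\leqslant\Phi(s+\log2)+\log2.
\]
Taking $s=0$ and $s=\frac12\log2$ shows that $\Phi(u)+\Phi(-u)$ and $\Phi(u+\log2)+\Phi(-u)$ are bounded in $u$. So is their difference $\Phi(u+\log2)-\Phi(u)$. The display now shows that $\Phi(u)+\Phi(v)-2\Phi(\frac{u+v}2)$ is bounded on $\R^2$. Comparing the pairs $(u,v)$ and $(u+v,0)$, we find that $\Phi(u+v)-\Phi(u)-\Phi(v)$ is bounded. By Hyers' theorem \cite{hyers1941}, a function with this property is at bounded distance from an additive function. The latter is locally bounded here, hence of the form $u\mapsto pu$. Finally, $p\geqslant1$ because a convex loss grows at least linearly.
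\end{proof}

\section{Conclusion}\label{sec:conclusion}

The absence of spurious local minima in rank-one decomposition nearly determines the loss. In even order $d\geqslant4$ it singles out the powers, and in every order $d\geqslant3$ it singles out the absolute value among piecewise smooth Lipschitz losses. These are worst-case statements over $n$ and $y$, and they say nothing about the size of the basins of attraction. We do not know whether piecewise smoothness can be removed from Proposition \ref{prop:even}. For matrices, and in odd order for losses not dominated by a single power, our necessary conditions determine the loss only up to a bounded factor. An exact description in these two cases remains open.

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Proposition \ref{prop:weights}}

Suppose that $F$ has a trap $V$. After intersecting it with a large ball, we may assume that $V$ is compact. The inequalities $0<\min_VF<\min_{\partial V}F$ survive a small change of $\omega$. We may thus take the weights to be rational and, after scaling, integers.

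Consider \eqref{eq:f} for the vector in which $y_i$ is repeated on a block $B_i$ of $\omega_i$ coordinates. Let $\bar x_i$ be the mean of $x$ over $B_i$. The mean of $x_J$ over $J\in B_{i_1}\times\dots\times B_{i_d}$ is $\bar x_{i_1}\cdots\bar x_{i_d}$. Jensen's inequality gives $f(x)\geqslant F(\bar x)$, with equality when $x$ is constant on each block. So the minimum of $f$ on $\{x:\bar x\in V\}$ is $\min_VF$, and every minimizer has $\bar x$ in the interior of $V$. Since $f$ is coercive, this set is a trap for $f$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:convex}}

Call a compact interval $W$ a \textit{well of slope $c$} if the minimum of $\phi(t)-ct$ on $W$ is smaller than its values at both endpoints.

\medskip\noindent\textit{Step 1: two wells of the same slope cannot have disjoint interiors.}
Suppose that $W_1$ and $W_2$ do. They remain wells for nearby slopes. The functions $\rho_i(c):=\min_{t\in W_i}(\phi(t)-ct)$ are concave, so they have second-order Taylor expansions almost everywhere. We may assume that both have one at $c$. If $\alpha_i$ is a corresponding minimizer, then $\rho_i'(c)=-\alpha_i$. For some $C>0$, all $t\in W_i$ and all small $\delta$, it follows that
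\[
\phi(t)-(c+\delta)t\geqslant\rho_i(c)-\alpha_i\delta-C\delta^2.
\]
Choosing $\delta=(t-\alpha_i)/(2C)$ and setting $\eta:=1/(4C)$, we obtain
\[
\phi(t)\geqslant\phi(\alpha_i)+c(t-\alpha_i)+\eta(t-\alpha_i)^2\qquad\text{for $t$ near }\alpha_i.
\]
We have $\alpha_1\neq\alpha_2$, and by evenness we may assume that $b:=(\alpha_1+\alpha_2)/2\geqslant0$. Take $n=2$, $y=b^{1/d}(1,1)$ and $x^*=(a,-a)$, where $a:=|(\alpha_1-\alpha_2)/2|^{1/d}$. Every residual at $x^*$ equals $\alpha_1$ or $\alpha_2$, and both values occur, so $f(x^*)>0$. Sum the inequality above over all residuals and keep only the diagonal quadratic terms. Near $x^*$, this gives
\[
f(x)-f(x^*)\geqslant-c(x_1+x_2)^d+\eta\big(x_1^d-a^d\big)^2+\eta\big(x_2^d-(-a)^d\big)^2.
\]
The first term is $O(\|x-x^*\|_2^d)$, and the other two together are at least a positive multiple of $\|x-x^*\|_2^2$. As $d\geqslant3$, the point $x^*$ is a spurious strict local minimum, a contradiction.

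\medskip\noindent\textit{Step 2: if $\phi(b+\tau)-\phi(b)\to c\tau$ locally uniformly in $\tau$ as $b\to+\infty$, then there is no well of slope $c$.}
Suppose that $W$ is one, with minimizer $\alpha$. Take $n=2$, $y=b^{1/d}(1,1)$ and $x=b^{1/d}(1-v_1/b,\,-1+v_2/b)$. Call $I$ even or odd according to the number of its entries equal to $2$, and let $\sigma_I:=v_{i_1}+\dots+v_{i_d}$. As $b\to\infty$, the residual is $\sigma_I+o(1)$ for even $I$, and $2b-\sigma_I+o(1)$ for odd $I$. Moreover, $\sum_{I\text{ even}}\sigma_I=\sum_{I\text{ odd}}\sigma_I$. Therefore
\[
f(x)-2^{d-1}\phi(2b)\longrightarrow\sum_{I\text{ even}}\big(\phi(\sigma_I)-c\sigma_I\big)
\]
locally uniformly in $v$. The polygon $V:=\{v:\sigma_I\in W\text{ for all even }I\}$ is compact. On $V$, the limit is minimal at $(\alpha/d,\alpha/d)$. It is strictly larger on $\partial V$, where some $\sigma_I$ is an endpoint of $W$. For large $b$ the odd residuals do not vanish on $V$, so the image of $V$ is a trap for $f$, a contradiction.

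\medskip\noindent\textit{Step 3: conclusion.}
We use the following consequence of the definition of a well. If there is no well of slope $c$ in $[t_2,\infty)$, and if $\phi(t)-ct$ is smaller at some $t_3>t_2$ than at $t_2$, then it is nonincreasing on $[t_3,\infty)$.

Suppose that $\phi(t_3)<\phi(t_2)$ with $0<t_2<t_3$. Since $[-t_2,t_2]$ is a well of slope $0$, Step 1 shows that $\phi$ is nonincreasing on $[t_3,\infty)$. It then has a finite limit, which contradicts Step 2 with $c=0$. So $\phi$ is nondecreasing on $[0,\infty)$, and it suffices to prove convexity there.

Suppose that $0\leqslant t_1<t_2<t_3$ and that $\phi(t_2)$ lies strictly above the chord over $[t_1,t_3]$. Let $c_0\geqslant0$ be the slope of this chord. For every $c\in[0,c_0]$,
\[
\phi(t_1)-ct_1<\phi(t_2)-ct_2\leqslant\phi(-t_2)+ct_2,
\]
so $[-t_2,t_2]$ is a well of slope $c$. By Step 1, $[t_2,\infty)$ contains no well with slope in $[0,c_0]$. In particular $\phi(t)-c_0t$ is nonincreasing on $[t_3,\infty)$, so all chords there have slopes in $[0,c_0]$. A point of the graph strictly below such a chord would give a well. Hence $\phi$ is concave on $[t_3,\infty)$, with a limiting slope $c\in[0,c_0]$. This contradicts Step 2. \qed

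\subsection{Proof of Proposition \ref{prop:test}}

We first find the weights and the candidate point by solving a convex problem. Let $\psi$ be the right derivative of $\phi$. The function
\[
\tau\longmapsto\binom dl(-w_*)^l\Big(k_l-\psi\big(t_l-(-1)^le^\tau\big)\Big)
\]
is nondecreasing, with limits $0$ at $-\infty$ and $M_l$ at $+\infty$. Let $H_l$ be a primitive of it, and consider the convex function
\[
(\alpha,\gamma)\longmapsto\sum_{l=0}^dH_l(\alpha+l\gamma)-a(\alpha+i\gamma)-b(\alpha+j\gamma).
\]
Its asymptotic slope in the direction $(\alpha,\gamma)\neq0$ is
\[
\sum_{l:\,\alpha+l\gamma>0}M_l(\alpha+l\gamma)-a(\alpha+i\gamma)-b(\alpha+j\gamma).
\]
This is positive because $0<a<M_i$, $0<b<M_j$ and $i\neq j$. So the function has a minimizer $(\alpha,\gamma)$. The optimality condition provides $\xi_l\in\partial\phi(t_l-(-1)^le^{\alpha+l\gamma})$ such that the polynomial
\[
R(w):=\sum_{l=0}^d\binom dl(-w)^l(k_l-\xi_l)
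\]
has nonnegative coefficients and satisfies $R(w_*)=a+b=P(w_*)$ and $w_*R'(w_*)=ia+jb=w_*P'(w_*)$.

As functions of $\log w$, the function $\log R$ is convex, and $\log P$ is strictly concave near $w_*$ because $E'(w_*)<0$. They are tangent at $w_*$. Hence $Q:=P-R=\sum_l\binom dl(-w)^l\xi_l$ satisfies, for some $\epsilon\in(0,w_*)$,
\[
Q(w_*)=0\qquad\text{and}\qquad Q(w)<0\quad\text{for }0<|w-w_*|\leqslant\epsilon.
\]

Take $y=e^{s/d}(1,e^h)$ and $\omega=(1,\mu)$ with $\mu:=w_*e^{-\gamma}$. Parametrize the quadrant $x_1>0>x_2$ by $x=\sigma^{1/d}(1,-w/\mu)$ with $\sigma,w>0$. The function of Proposition \ref{prop:weights} becomes
\[
F(\sigma,w)=\sum_{l=0}^d\binom dl\mu^l\,\phi\big(t_l-\sigma(-w/\mu)^l\big).
\]
It is positive, because the residual with $l=1$ is. At $(e^\alpha,w_*)$ the residuals are $t_l-(-1)^le^{\alpha+l\gamma}$. With $F_*:=F(e^\alpha,w_*)$, the subgradient inequalities and $Q(w_*)=0$ give
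\[
F(\sigma,w)\geqslant F_*-\sigma Q(w).
\]
Thus $F>F_*$ when $0<|w-w_*|\leqslant\epsilon$, and $F(\cdot,w_*)\geqslant F_*$. The function $F(\cdot,w_*)$ tends to infinity at $+\infty$. Its derivative at $0$ is $-P(w_*)<0$, so $F(0,w_*)>F_*$. Consequently $F>F_*$ on the boundary of $[\sigma_0,\sigma_1]\times[w_*-\epsilon,w_*+\epsilon]$ when $\sigma_0>0$ is small and $\sigma_1$ is large. The image of this rectangle is a trap, and Proposition \ref{prop:weights} concludes the proof. \qed

\subsection{Proof of Proposition \ref{prop:scales}}

Let $t_l:=e^{s+lh}$, $y=e^{s/d}(1,e^h)$ and $\omega=(1,\mu)$, where $\mu^d\phi(t_d)=\phi(t_0)$. The function $F$ is coercive, and it is positive on the quadrant $x_1\geqslant0\geqslant x_2$. On the boundary of the quadrant, one of the two diagonal terms gives $F\geqslant\phi(t_0)$. By Proposition \ref{prop:weights} the quadrant is not a trap, so
\[
\phi(t_0)\leqslant F(y_1,-y_2)=\sum_{l\text{ odd}}\binom dl\mu^l\phi(2t_l)\leqslant2^{d-1}\max_{l\text{ odd}}\mu^l\phi(2t_l).
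\]
Taking logarithms gives \eqref{eq:upper}.

For $d=2$, take $y=e^{s/2}(e^{-h},1,e^h)$ and $\omega=(1/\mu,1,\mu)$. Then $F$ is positive on the orthant $x_1,x_3\geqslant0\geqslant x_2$. On its boundary, the term with $I=(2,2)$ or the term with $I=(1,3)$ gives $F\geqslant\phi(e^s)$. Hence
\begin{equation}\label{eq:three}
\phi(e^s)\leqslant F(y_1,-y_2,y_3)=2\mu^{-1}\phi(2e^{s-h})+2\mu\,\phi(2e^{s+h}).
\end{equation}
Minimizing over $\mu>0$ gives \eqref{eq:lower}. \qed

\begin{remark}
For the Huber loss with $s=0$, $e^h=2^8$ and $\mu=2^{-12}$, the two sides of \eqref{eq:three} are $1/2$ and $1/2-2^{-12}$. The matrix problem therefore has a spurious local minimum when $y$ takes the values $2^{-8},1,2^8$ with multiplicities $2^{24},2^{12},1$. We have not tried to make this example small.
\end{remark}

\subsection{Proof of Lemma \ref{lemma:key}}\label{app:key}

The loss is convex by Proposition \ref{prop:convex}. We keep the notation of Proposition \ref{prop:test}.

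\subsubsection*{Differentiability}

Suppose that $\partial\phi(t)=[\kappa,\kappa+\delta]$ with $t>0$ and $\delta>0$. For small $h>0$, choose $s$ so that $t_1<t<t_2$ and all the $t_l$ avoid the countably many points of nondifferentiability. As $h\to0$, the coefficients of $P$ converge to those of $(\kappa+\delta)(1-w)^d+\delta(dw-1)$. Since $d\geqslant3$,
\[
P(1)\to(d-1)\delta,\qquad P'(1)\to d\delta,\qquad P''(1)\to0,\qquad E'(1)\to\frac d{d-1}-\Big(\frac d{d-1}\Big)^2<0.
\]
Take $w_*=1$ and $(i,j)=(1,2)$. Then $a=2P(1)-P'(1)\to(d-2)\delta$ and $b=P'(1)-P(1)\to\delta$, whereas $M_1\geqslant d\delta$ and $M_2\geqslant2\delta$. Proposition \ref{prop:test} applies for small $h$, a contradiction. So $\phi$ is $C^1$ on $(0,\infty)$, and $k$ is continuous and positive.

Write $D_hg(s):=g(s)-g(s+h)$. As $m$ is even, \eqref{eq:key} is equivalent to
\begin{equation}\label{eq:diff}
D_h^mg\geqslant0\qquad\text{for all $h>0$ and all functions }g(s)=e^{-\lambda s}k(s),~\lambda\in\R.
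\end{equation}

\subsubsection*{Odd order}

Here $m=d-1$. Let $s$ range over a bounded set, and let $h$ be so small that $\max_lk_l-\min_lk_l<3^{-d}\min_lk_l$. For $w>0$,
\[
P(w)<k_0\big[(1-w)^d+3^{-d}(1+w)^d\big].
\]
Hence $P<0$ on $[2,\infty)$, and $P<2k_0\leqslant M_0$ on $(0,\infty)$. We claim that $P'\leqslant0$ on $(0,\infty)$. Otherwise $P'(w_0)>0$ at some $w_0>0$ with $P(w_0)\neq0$.

Suppose that $P(w_0)>0$, and let $w_1$ be the first zero of $P'$ after $w_0$. The rational function $E$ is positive on $[w_0,w_1)$ and vanishes at $w_1$. At points $w_*$ just to the left of $w_1$, we thus have $E'(w_*)<0$, and $E(w_*)$ is positive and arbitrarily small. Proposition \ref{prop:test} applies with $(i,j)=(0,2)$, $b=P(w_*)E(w_*)/2$ and $a=P(w_*)-b$, a contradiction.

Suppose that $P(w_0)<0$. The polynomial $\tilde P(v):=-v^dP(1/v)$ is the one attached to the reversed sequence $k_d,\dots,k_0$, that is, to $(s+dh,-h)$. Both $\tilde P$ and $\tilde P'(v)=-dv^{d-1}P(1/v)+v^{d-2}P'(1/v)$ are positive at $v=1/w_0$. The previous case applies to $\tilde P$, which proves the claim.

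Since $P'(w)=-d\sum_{l=0}^m\binom ml(-w)^lk_{l+1}$, we obtain $D_h^mg\geqslant0$ on any bounded set for all sufficiently small $h$. For arbitrary $h>0$ and any integer $N\geqslant1$, the number $D_h^mg(s)$ is a sum of values of $D_{h/N}^mg$ at points of $[s,s+mh]$. This proves \eqref{eq:diff}.

\subsubsection*{Even order}

Here $m=d-2$. Fix $\lambda$. The function $g$ in \eqref{eq:diff} is positive, continuous and piecewise smooth. Let $u_h:=D_h^mg$. We say that $u_h$ has a \textit{dip} at $s$ if $v:=u_h(s)$ and $v_\pm:=u_h(s\pm h)$ satisfy
\[
v\leqslant\min(v_-,v_+)\leqslant v/2<0\qquad\text{and}\qquad v<\max(v_-,v_+).
\]

\medskip\noindent\textit{Step 1: on any bounded set, $u_h$ has no dip when $h>0$ is small.}
Suppose that there is a dip at $s$. Let $\alpha:=v_--v\geqslant0$ and $\beta:=v_+-v\geqslant0$, so that $\alpha+\beta>0$. Form $P$ from the pair $(s-h,h)$, and let $w_*:=e^{-\lambda h}$. Expanding the binomial sums gives
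\[
\big(P(w_*),~w_*P'(w_*),~w_*^2P''(w_*)\big)=e^{\lambda(s-h)}\big(\alpha+\beta,~d\beta,~d(d-1)v_+\big).
\]
Therefore $E(w_*)=d\beta/(\alpha+\beta)\in[0,d]$ and
\[
w_*E'(w_*)=\frac d{\alpha+\beta}\Big((d-1)v+\frac{d\alpha\beta}{\alpha+\beta}\Big)<0,
\]
because $\alpha\beta/(\alpha+\beta)\leqslant\min(\alpha,\beta)\leqslant|v|/2$. As $h\to0$, the value $P(w_*)$ tends to $0$ uniformly on bounded sets, while $M_0\geqslant2k_0$ and $M_d\geqslant2w_*^dk_d$ stay away from $0$. So $0<P(w_*)<\min(M_0,M_d)$ for small $h$. After moving $w_*$ slightly, these strict inequalities still hold and $0<E(w_*)<d$. Proposition \ref{prop:test} applies with $(i,j)=(0,d)$, $b=P(w_*)E(w_*)/d$ and $a=P(w_*)-b$, a contradiction.

\medskip\noindent\textit{Step 2: $g$ is $C^{m-2}$, and $g^{(m-1)}$ can only jump upwards.}
Suppose that the first derivative of $g$ to jump at $s_0$ has order $r$, with $1\leqslant r\leqslant m-1$. Then $g(s_0+t)$ is the sum of a polynomial of degree at most $r$, a term $c\,t_+^r$ with $c\neq0$, and $o(|t|^r)$. As $h\to0$,
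\[
h^{-r}u_h(s_0+ht)\longrightarrow U(t):=c\sum_{l=0}^m\binom ml(-1)^l(t+l)_+^r .
\]
The function $U$ is continuous and supported in $[-m,0]$.

We need a classical property of the Euler--Frobenius polynomials, whose proof we recall. For $0<\tau\leqslant1$, let $G_r(z):=(\tau+z\frac d{dz})^r(1-z)^{-1}$, which equals $\sum_{j\geqslant0}(\tau+j)^rz^j$ for $|z|<1$. By induction, $G_r(z)=A_r(z)/(1-z)^{r+1}$, where $A_r$ is a polynomial of degree at most $r$ with $A_r(1)=r!$. All the roots of $A_r$ are real. Indeed, for $\tau<1$, the function $|z|^\tau G_r(z)$ on $(-\infty,0)$ tends to $0$ at both ends and has derivative $|z|^\tau G_{r+1}(z)/z$. By Rolle's theorem and induction, $A_r$ has $r$ distinct negative roots. The case $\tau=1$ follows by continuity. Now
\begin{equation}\label{eq:generating}
\sum_{j\in\mathbb Z}U(\tau+j)z^{j+m}=c(1-z)^{m-r-1}A_r(z).
\end{equation}
Newton's inequalities \cite[Theorem 51]{hlp} imply that the coefficients of a polynomial with only real roots satisfy $a_j^2>a_{j-1}a_{j+1}$ whenever $a_j\neq0$. Hence
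\begin{equation}\label{eq:newton}
U(t)^2>U(t-1)U(t+1)\qquad\text{whenever }U(t)\neq0.
\end{equation}

Consider the $C^1$ function
\[
W(t):=\int_t^{t+1}U=-\frac c{r+1}\sum_{l=0}^{m+1}\binom{m+1}l(-1)^l(t+l)_+^{r+1}.
\]
It has compact support and is not identically zero. Writing $(t+l)_+^{r+1}=t(t+l)_+^r+l(t+l)_+^r$ gives
\[
(r+1)W(t)=tW'(t)+(m+1)U(t+1).
\]
Suppose that $W$ has a negative minimum at $t$. Then $W'(t)=0$, so $U(t)=U(t+1)<0$. By \eqref{eq:newton}, both $U(t-1)$ and $U(t+2)$ exceed this common value. For small $h$, the function $u_h$ then has a dip at whichever of $s_0+ht$ and $s_0+h(t+1)$ gives it the smaller value. This contradicts Step 1.

So $W\geqslant0$, and $\int U=\int W>0$. Setting $z=1$ in \eqref{eq:generating} and integrating in $\tau$, we find that $\int U=0$ if $r<m-1$, and $\int U=c\,r!$ if $r=m-1$. Thus $r=m-1$ and $c>0$.

\medskip\noindent\textit{Step 3: $g^{(m)}\geqslant0$.}
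By Step 2, the distribution $g^{(m)}$ is the sum of a piecewise continuous function $u$ and a locally finite family of positive point masses. We have
\begin{equation}\label{eq:spline}
h^{-m}u_h=B_h*g^{(m)},
\end{equation}
where $B_h$ is the $m$-fold convolution of $h^{-1}\mathbf 1_{[-h,0]}$. This is a continuous probability density supported in $[-mh,0]$, and $h\sum_{j\in\mathbb Z}B_h(s+jh)=1$ for all $s$. It is log-concave, since convolution preserves log-concavity \cite{prekopa}.

We first show that, if $h\to0$ and $s_h\to\bar s$ along a sequence, then
\begin{equation}\label{eq:neighbor}
\min\big(u_h(s_h-h),\,u_h(s_h+h)\big)\leqslant u_h(s_h)+o(h^m).
\end{equation}
Let $\delta$ be the jump of $u$ at $\bar s$ and let $c\geqslant0$ be the mass at $\bar s$. At the three points involved, \eqref{eq:spline} gives $h^{-m}u_h(s)=\Gamma_h(s-\bar s)+o(1)$, where
\[
\Gamma_h(t):=u(\bar s-)+\delta\int_{-\infty}^tB_h+cB_h(t).
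\]
The derivative of $\Gamma_h$ is zero outside the support of $B_h$, and it equals $B_h\,(\delta+c(\log B_h)')$ almost everywhere inside. It can only change sign from positive to negative. So $\Gamma_h$ is quasiconcave, which gives \eqref{eq:neighbor}.

Now suppose that $u(s_0)<0$ at a point near which $g$ is smooth. We cannot have $g^{(m)}\leqslant u(s_0)$ on a half-line starting from $s_0$ in either direction: as $m$ is even, Taylor's formula would make $g$ negative far from $s_0$. So each side of $s_0$ contains a point mass, or a smooth point where $u>u(s_0)$. By \eqref{eq:spline}, there are points $a_h<b_h$ of $h\mathbb Z$, converging to these two points, at which $h^{-m}u_h\geqslant u(s_0)+\epsilon$ for a fixed $\epsilon>0$. (For a point mass, note that $B_h\geqslant1/(mh)$ somewhere on each translate of $h\mathbb Z$.) On the other hand, $h^{-m}u_h$ tends to $u(s_0)$ at a lattice point nearest to $s_0$.

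Let $s_h$ be the leftmost minimizer of $u_h$ on $h\mathbb Z\cap[a_h,b_h]$. For small $h$ it is not an endpoint, and
\[
u_h(s_h-h)>u_h(s_h),\qquad u_h(s_h+h)\geqslant u_h(s_h),\qquad u_h(s_h)\leqslant\tfrac12u(s_0)h^m.
\]
Along a sequence for which $s_h$ converges, \eqref{eq:neighbor} shows that $u_h$ eventually has a dip at $s_h$. This contradicts Step 1. Hence $g^{(m)}\geqslant0$, and \eqref{eq:spline} gives \eqref{eq:diff}. \qed

\subsection{Proof of the first part of Lemma \ref{lemma:consequences}}\label{app:sum}

\noindent\textit{Step 1: $\log k$ is at bounded distance from a convex function.}
Let $a<b$. Let $g(s):=ce^{-\lambda s}k(s)$, with $c$ and $\lambda$ chosen so that $g(a)=g(b)$ and $\max_{[a,b]}g=1$. Then $g$ also satisfies \eqref{eq:key}. Let $s_0$ be a maximizer. As \eqref{eq:key} is invariant under reflection, we may assume that $s_0-a\leqslant b-s_0$. Put $h:=(s_0-a)/(m-1)$.

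For $s=s_0-jh$ with $0\leqslant j\leqslant m-2$, the points $s-h,\dots,s+(m-1)h$ lie in $[a,b]$. For $0<w\leqslant1$, inequality \eqref{eq:key} therefore gives
\[
g(s-h)\geqslant mw\,g(s)-2^{m-1}w^2.
\]
Choosing $w=2^{1-m}g(s)$ yields $g(s-h)\geqslant2^{1-m}g(s)^2$. After $m-1$ steps we obtain $g(a)\geqslant e^{-C}$, where $C$ depends only on $m$. In other words, $\log k$ exceeds each of its chords by at most $C$. The infimum of these chords is the convex envelope $\Lambda$ of $\log k$, so $\Lambda\leqslant\log k\leqslant\Lambda+C$.

\medskip\noindent\textit{Step 2: $e^\Lambda$ is comparable to a sum of exponentials.}
We select a sparse family of supporting lines, in the manner of \cite{abakumov}. Start at $s_0:=0$. Given $s_\nu$, let $a_\nu$ be the steepest affine function with $a_\nu(s_\nu)=\Lambda(s_\nu)-1$ and $a_\nu\leqslant\Lambda$ on $[s_\nu,\infty)$. Its slope is at least the right derivative $\Lambda_+'(s_\nu)$, so $a_\nu\leqslant\Lambda-1$ on $(-\infty,s_\nu]$.

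If $\Lambda-a_\nu\leqslant1$ on $[s_\nu,\infty)$, stop. Otherwise the convex function $\Lambda-a_\nu$ grows at least linearly. By maximality of the slope, it vanishes at some $\tau_\nu>s_\nu$, and it returns to the value $1$ at some $s_{\nu+1}>\tau_\nu$. The slopes of the $a_\nu$ increase. Also $\Lambda'_+(s_{\nu+1})\geqslant\Lambda'_+(s_\nu)+1/(s_{\nu+1}-s_\nu)$, so the $s_\nu$ have no finite limit. Hence $\max_\nu a_\nu\geqslant\Lambda-1$ on $[0,\infty)$.

At $\tau_\nu$, the neighbors $a_{\nu\pm1}$ are at most $\Lambda-1=a_\nu-1$. Thus $a_{\nu+1}\leqslant a_\nu-1$ to the left of $\tau_\nu$, and $a_{\nu-1}\leqslant a_\nu-1$ to its right. For any $s\in\R$, the terms $e^{a_\nu(s)}$ with $\tau_\nu\geqslant s$ therefore sum to at most $e^{\Lambda(s)}/(1-e^{-1})$, and so do those with $\tau_\nu<s$. Counting a possible last term, $\sum_\nu e^{a_\nu}\leqslant5e^\Lambda$ on $\R$.

Adding the mirror construction on $(-\infty,0]$, we obtain $S(s)=\sum_\nu c_\nu e^{\lambda_\nu s}$ with $c_\nu>0$ and $e^{\Lambda-1}\leqslant S\leqslant10e^\Lambda$. Hence $S/10\leqslant k\leqslant e^{C+1}S$. All the $\lambda_\nu$ are nonnegative, because $k$ is bounded near $-\infty$. Integrating gives the result with
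\[
\chi(t):=\frac1{10}\sum_\nu\frac{c_\nu}{\lambda_\nu+1}|t|^{\lambda_\nu+1}\qquad\text{and}\qquad C_d:=10e^{C+1}.
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lemma:example}}\label{app:example}

The loss is strictly convex, since $\phi'(0+)>0$ and $\phi''>0$ on $(0,\infty)$. The function $\phi'(e^s)$ is the Laplace transform of a signed measure with a negative atom. By uniqueness of Laplace transforms, $\phi$ is not a sum of powers.

Let $x$ be a local minimum. By the first part of the proof of Proposition \ref{prop:sufficient}, we may assume that $y>0$ and $x\neq0$, and it suffices to show that $x>0$. Moreover, $x_i$ has the same sign as $\Theta(y_i)$, where
\[
\Theta(t):=\sum_{0\leqslant j\leqslant6,~j\neq3}S_j^{d-1}t^j-\epsilon S_3^{d-1}t^3,\qquad S_j:=\sum_iy_i^jx_i.
\]
Suppose that $x_i\leqslant0$ for some $i$, and let $\alpha\leqslant\beta$ be the extreme values of $y_i$ over these indices. The function $t^{-3}\Theta(t)$ is convex on $(0,\infty)$, so $\Theta\leqslant0$ on $[\alpha,\beta]$. Consequently
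\begin{equation}\label{eq:pattern}
x_i(y_i-\alpha)(y_i-\beta)\geqslant0\qquad\text{for all }i.
\end{equation}
Let $\rho:=\alpha^{1/(d-1)}$ and $T_j:=\rho^jS_j$. The inequality $\Theta(\alpha)\leqslant0$ reads $\sum_{j\neq3}T_j^{d-1}\leqslant\epsilon T_3^{d-1}$. If $T_3=0$, then $\Theta=0$ and $x=0$, which is excluded. Hence $|T_j|<|T_3|/5$ for all $j\neq3$.

Let $\pi(z)=\pi_0+\pi_1z+\pi_2z^2$ be the positive multiple of $(z-\rho\alpha)(z-\rho\beta)$ with $\max_l|\pi_l|=1$. For $j=0,\dots,4$, set
\[
N_j:=\sum_ix_i\,\pi(\rho y_i)\,(\rho y_i)^j=\pi_0T_j+\pi_1T_{j+1}+\pi_2T_{j+2}.
\]
By \eqref{eq:pattern}, this sequence is nonnegative and convex in $j$. But $N_0$ and $N_4$ are less than $\frac35|T_3|$, while one of $N_1,N_2,N_3$ contains $T_3$ with coefficient $\pm1$ and so exceeds $\frac35|T_3|$ in absolute value. This contradiction shows that $x>0$. \qed

\end{document}
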